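\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vc}{\varphi_{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\LMO}{LMO}

\title{An optimal conditional gradient method for vector optimization\\ with one linear minimization per iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study vector optimization over a compact convex set, ordered by a closed, convex and pointed cone with nonempty interior. The conditional gradient method of Chen, Yang and Zhao solves a nonsmooth min--max subproblem at every iteration. Its accumulation points are stationary, and weakly efficient for cone-convex objectives. We replace the subproblem by a single linear minimization and obtain a stronger conclusion under the same hypotheses. From any nonstationary starting point, every accumulation point strictly dominates the starting point and is stationary for a strictly positive weight. For cone-convex objectives it is therefore properly efficient. Under bounded curvature and with the Euclidean norm on the objective space, the method finds an $\eps$-stationary point that dominates the starting point with $O(\eps^{-2}\ln(1/\eps))$ linear minimizations. This bound does not depend on the cone or on the number of objectives. We prove that it is optimal among deterministic methods, including the logarithm, which is absent in scalar optimization. For cone-convex objectives the rate is $O(1/k)$.
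\end{abstract}

\noindent\textbf{Keywords:} Vector optimization, Conditional gradient method, Proper efficiency, Linear minimization oracle, Lower complexity bound

\section{Introduction}

Let $C\subseteq\R^m$ be a closed, convex and pointed cone with nonempty interior. Write $y\preceq_C y'$ if $y'-y\in C$, and $y\prec_C y'$ if $y'-y\in\inte C$. This paper concerns the problem
\begin{equation}\label{vop}
\text{min}_C\ F(x)\qquad\text{s.t.}\quad x\in\Omega,
\end{equation}
where $F:\R^n\to\R^m$ is continuously differentiable and $\Omega\subseteq\R^n$ is nonempty, compact and convex. A point $x\in\Omega$ is \emph{weakly efficient} if no $y\in\Omega$ satisfies $F(y)\prec_C F(x)$. It is \emph{efficient} if $y\in\Omega$ and $F(y)\preceq_C F(x)$ force $F(y)=F(x)$. The choice $C=\R^m_+$ gives multiobjective optimization.

Minimizing a fixed weighted sum of the objectives may worsen some of them. Descent methods, which go back to \cite{FS,DS}, avoid this: their output dominates the starting point $x^0$, in the sense that $F(x)\preceq_C F(x^0)$. Assun\c{c}\~ao et al.\ \cite{AFP} introduced a descent method of conditional gradient type for $C=\R^m_+$. Chen, Yang and Zhao \cite{CYZ} extended it to general cones. Their method, called CondG, takes its direction from the subproblem
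\begin{equation}\label{sub}
v(x)=\min_{s\in\Omega}\ \vc\big(JF(x)(s-x)\big),
\end{equation}
where $\vc$ is the oriented distance to $-C$ and $JF$ is the Jacobian. Their main result is that every accumulation point is stationary for the Armijo and nonmonotone rules, and also for an adaptive rule under a one-sided smoothness condition. If $F$ is $C$-convex, these points are weakly efficient. Later work treats composite objectives \cite{AFP2,GF}, H\"older continuous gradients \cite{CTY}, faster rates under strong or uniform convexity \cite{GGM}, sharper step sizes \cite{CZTY} and averaged gradients \cite{CZZW}. All of these papers keep a min--max subproblem like \eqref{sub}.

Two difficulties remain. First, the limit can be dominated by another feasible point, even for a convex problem in one variable (Example~\ref{ex:weak}). Second, conditional gradient methods are meant for sets with a cheap \emph{linear minimization oracle} (LMO), and \eqref{sub} is not a linear minimization over $\Omega$. The authors of \cite{CYZ} regard their method as conceptual and leave the solution of \eqref{sub} to future work.

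One can solve \eqref{sub} through its dual, with one LMO call per step of mirror descent or of a cutting plane method; see Vladarean et al.\ \cite[Example 1]{VDJF}. For smooth nonconvex $F$, reaching $|v(x)|\le\eps$ takes $O(\eps^{-2})$ subproblems \cite{AFP}. The resulting totals are $O(\eps^{-4})$ and $O(m\,\eps^{-2}\ln(1/\eps))$ calls, respectively. One can also regard $\vc(F(x)-F(x^0))$ as a nonsmooth composite or minimax objective, for which projection-free methods are developed in \cite{BYJ,GSH,SMW}. Smoothing this function at level $\eps$ and applying the scalar bound of \cite{LJ} gives $O(\eps^{-3})$ calls, with dominance only up to an error of order $\eps$.

We remove both difficulties and determine the exact order of the cost. Our method makes one LMO call per iteration and needs no smoothness constant. We prove the following.
\begin{enumerate}
\item Under the hypotheses of \cite[Theorem 6]{CYZ} and from a nonstationary start, every accumulation point strictly dominates $x^0$ and is stationary for a weight in the interior of the dual cone. In the $C$-convex case it is properly efficient (Theorem~\ref{thm:main}).
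\item Under bounded curvature, a point with $F(x)\preceq_C F(x^0)$ and $|v(x)|\le\eps$ is found with $O(\kappa\,\eps^{-2}\ln(1/\eps))$ calls (Theorem~\ref{thm:upper}). Here $\kappa=2$ for every cone with the Euclidean norm, and $\kappa=2\ln m$ for $\R^m_+$ with the maximum norm. In the $C$-convex case the rate is $O(1/k)$ (Theorem~\ref{thm:convex}).
\item In the Euclidean setting, every deterministic method needs $\Omega(\eps^{-2}\ln(1/\eps))$ calls in the worst case, even if it knows $F$ completely (Theorem~\ref{thm:lower}).
\end{enumerate}
Without the dominance requirement, $O(\eps^{-2})$ calls suffice \cite{LJ}. Dominance therefore costs exactly one logarithmic factor.

The method smooths $\vc$ in the manner of Nesterov \cite{Nes}, a device that Lan \cite{Lan} combined with conditional gradients. We set the smoothing level equal to the improvement already achieved over $F(x^0)$. The merit function obtained in this way is related to achievement scalarizations \cite{Wie} and to the method of centres \cite{Hua}; conditional gradient steps on homogeneous barriers are analysed in \cite{ZF}. The initialization is a regret-type method for a bilinear game \cite{FSch}, with steps proportional to the current merit as in betting schemes \cite{OP}. The lower bound uses the resisting oracle technique of \cite{NY}, applied to a new family of feasible sets.

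Section 2 collects notation and basic facts, and Section 3 describes the method. Section 4 proves convergence and the two complexity bounds. Section 5 discusses their scope.

\section{Preliminaries}

Fix a norm $\|\cdot\|$ on $\R^m$, with dual norm $\|\cdot\|_*$. The dual cone is $C^*=\{\lambda:\ip{\lambda}{y}\ge0\ \forall y\in C\}$. The oriented distance \cite{HU} to $-C$ is
\[
\vc(y)=\operatorname{dist}(y,-C)-\operatorname{dist}(y,\R^m\setminus(-C)).
\]
By \cite[Proposition 3.2]{Zaf}, $\vc$ is sublinear and $1$-Lipschitz. Moreover, $\vc(y)\le0$ if and only if $y\in-C$, and $\vc(y)<0$ if and only if $y\in-\inte C$.

\begin{lemma}\label{lem:Lambda}
The set $\Lambda=\partial\vc(0)$ is compact and convex, lies in $C^*\cap\{\|\lambda\|_*\le1\}$, and meets $\inte C^*$. Moreover, $\vc(y)=\max_{\lambda\in\Lambda}\ip{\lambda}{y}$.
\end{lemma}
\begin{proof}
A $1$-Lipschitz sublinear function is the support function of its subdifferential at $0$, which is a compact convex subset of the dual unit ball. Since $-C=\{\vc\le0\}$, the closed conic hull of $\Lambda$ is $C^*$. As $\vc$ takes negative values, $0\notin\Lambda$, so the conic hull is already closed. Finally, $\inte C^*\neq\emptyset$ because $C$ is pointed, and a positive multiple of any interior point belongs to $\Lambda$.
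\end{proof}

The function $v$ in \eqref{sub} is continuous and nonpositive, and $x$ is \emph{stationary} when $v(x)=0$ \cite[Propositions 2 and 3]{CYZ}. Let $\LMO(\xi)$ be any minimizer of $\ip{\xi}{\cdot}$ over $\Omega$. One call evaluates the \emph{gap}
\[
g(x,\lambda)=\max_{s\in\Omega}\ip{\lambda}{JF(x)(x-s)},
\]
which is continuous in $(x,\lambda)$. By Lemma~\ref{lem:Lambda},
\begin{equation}\label{cert}
|v(x)|\le g(x,\lambda)\qquad(x\in\Omega,\ \lambda\in\Lambda).
\end{equation}

\begin{definition}
A point $x\in\Omega$ is \emph{properly stationary} if $g(x,\lambda)=0$ for some $\lambda\in\Lambda\cap\inte C^*$. It is \emph{properly efficient} if it minimizes $\ip{\lambda}{F(\cdot)}$ over $\Omega$ for some $\lambda\in\inte C^*$. Given $x^0\in\Omega$, it is an \emph{$\eps$-solution} if $F(x)\preceq_C F(x^0)$ and $|v(x)|\le\eps$.
\end{definition}

Properly stationary points are stationary by \eqref{cert}. Properly efficient points are efficient, since $\ip{\lambda}{y}>0$ for $\lambda\in\inte C^*$ and $y\in C\setminus\{0\}$. For $C=\R^m_+$ they are properly efficient in the sense of Geoffrion \cite{Geo}. The map $F$ is \emph{$C$-convex} on $\Omega$ if $\ip{\lambda}{F(\cdot)}$ is convex on $\Omega$ for each $\lambda\in C^*$. In that case
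\begin{equation}\label{cvx}
\ip{\lambda}{F(x)-F(y)}\le g(x,\lambda)\qquad(x,y\in\Omega,\ \lambda\in\Lambda),
\end{equation}
so properly stationary points are properly efficient.

\begin{example}\label{ex:weak}
Let $\Omega=[-1,1]$, $F(x)=(\max\{x,0\}^2,\,x)$ and $C=\R^2_+$ with the maximum norm. The only efficient point is $-1$. For $x>0$, the unique solution of \eqref{sub} is $s=-1$. Start CondG at $x^0=1$. The Armijo rule of \cite{CYZ} with $\beta=\delta=\frac12$ and $\tau=1$ gives $x^1=0$, and so does its nonmonotone version. The adaptive rule with $L=2$ gives $x^1=\frac12$ and $x^2=0$. In each case the method stops at $0$, which is stationary but not efficient.
\end{example}

The analysis uses the following affine-invariant quantities:
\begin{align*}
M&=\max_{x,y,s\in\Omega}\|JF(x)(s-y)\|,\\
u(x)&=\max_{y\in\Omega}\min_{\lambda\in\Lambda}\ip{\lambda}{F(x)-F(y)},\qquad \Delta=u(x^0),\\
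r(t)&=\max_{x,s\in\Omega}\vc\big(F(x+t(s-x))-F(x)-tJF(x)(s-x)\big),\qquad
\Gamma=\sup_{0<t\le1}\frac{2r(t)}{t^2}.
\end{align*}
The function $u$ is nonnegative and vanishes exactly at the weakly efficient points. Integrating $JF$ along segments gives $u\le M$ on $\Omega$. Also $g\le M$ on $\Omega\times\Lambda$. Since $JF$ is uniformly continuous on $\Omega$, we have $0\le r(t)=o(t)$ as $t\downarrow0$. The number $\Gamma\in[0,\infty]$ is a vector version of the curvature constant of \cite{Jag}.

\begin{remark}\label{rem:A}
Let $D$ be the Euclidean diameter of $\Omega$. If $JF$ is $L$-Lipschitz in the operator norm, then $\Gamma\le LD^2$. Condition (A) of \cite{CYZ} requires $\frac L2\|\cdot\|_2^2e-F$ to be $C$-convex for some $e\in\inte C$. By \cite[Lemma 2]{CYZ}, it implies $\Gamma\le L\vc(e)D^2$. Thus $\Gamma<\infty$ covers both assumptions.
\end{remark}

\section{Conditional gradient method with linear subproblems}

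We first choose a regularizer on the set of weights.

\begin{definition}
Let $\kappa\ge1$. A continuous function $\pi:\Lambda\to[\frac12,1]$ is \emph{$\kappa$-admissible} if it is strongly concave with modulus $1/\kappa$ with respect to $\|\cdot\|_*$ and, for each $y\in\R^m$, the maximizer of $\ip{\lambda}{y}+\pi(\lambda)$ over $\Lambda$ lies in $\inte C^*$.
\end{definition}

\begin{lemma}\label{lem:pi}
A $\kappa$-admissible function exists in each of the following cases:
\begin{enumerate}
\item[(i)] $\kappa=2$, for any cone and the Euclidean norm;
\item[(ii)] $\kappa=2m$, for any cone and any norm;
\item[(iii)] $\kappa=2\ln m$, for $C=\R^m_+$, $m\ge2$, and the maximum norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an inner product norm with $|\lambda|\le\|\lambda\|_*\le\chi|\lambda|$. We may take $\chi=1$ in case (i), and $\chi=\sqrt m$ in case (ii) by John's theorem. Let $\zeta(\lambda)=\min\{\ip{\lambda}{y}:y\in C,\ \|y\|=1\}$. This function is concave, maps $\Lambda$ into $[0,1]$, and is positive exactly on $\inte C^*$. Put
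\[
\pi(\lambda)=\tfrac34-\tfrac14|\lambda|^2+\tfrac14\sqrt{\zeta(\lambda)}.
\]
Then $\frac12\le\pi\le1$, and $\pi$ is strongly concave with modulus $1/(2\chi^2)$. Suppose that a maximizer $\bar\lambda$ has $\zeta(\bar\lambda)=0$, and choose $\lambda^\circ\in\Lambda\cap\inte C^*$. At $\bar\lambda+\theta(\lambda^\circ-\bar\lambda)$ we have $\sqrt\zeta\ge\sqrt{\theta\zeta(\lambda^\circ)}$, while the other terms change by $O(\theta)$. For small $\theta>0$ this contradicts maximality.

In case (iii), $\vc(y)=\max_iy_i$ and $\Lambda$ is the unit simplex. Take $\pi(\lambda)=\frac12-\frac1{2\ln m}\sum_i\lambda_i\ln\lambda_i$. Strong concavity is Pinsker's inequality, and the maximizer has components proportional to $m^{2y_i}>0$.
\end{proof}

Fix a $\kappa$-admissible $\pi$. For $\mu\in\{0,1\}$ and $w\in\R^m$, define
\begin{equation}\label{U}
U_\mu(w)=\min_{\lambda\in\Lambda}\frac{\mu+\ip{\lambda}{w}}{\pi(\lambda)}.
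\end{equation}
The next lemma shows that the curvature of $U_\mu$ is inversely proportional to its value.

\begin{lemma}\label{lem:key}
Suppose that $\sigma=U_\mu(w)>0$.
\begin{enumerate}
\item[(i)] The minimizer $\bar\lambda=\lambda_\mu(w)$ in \eqref{U} is unique and lies in $\inte C^*$. The map $\lambda_\mu$ is continuous on $\{U_\mu>0\}$.
\item[(ii)] Let $w',p\in\R^m$ and $r\ge0$ satisfy $\vc(w-p-w')\le r$. If
\[
\eta:=-\ip{\bar\lambda}{p}-r-\frac{\kappa\|p\|^2}{2\sigma}\ge0,
\]
then $U_\mu(w')\ge\sigma+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The minimizers in \eqref{U} are the zeros of the nonnegative function $\lambda\mapsto\mu+\ip{\lambda}{w}-\sigma\pi(\lambda)$, which is strongly convex with modulus $\sigma/\kappa$. Hence $\bar\lambda$ is unique. It maximizes $\ip{\lambda}{-w/\sigma}+\pi(\lambda)$, so it lies in $\inte C^*$. Continuity follows from uniqueness and the compactness of $\Lambda$. This proves (i).

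Strong convexity also gives $\mu+\ip{\lambda}{w}\ge\sigma\pi(\lambda)+\frac{\sigma}{2\kappa}\|\lambda-\bar\lambda\|_*^2$ on $\Lambda$. Therefore, for each $\lambda\in\Lambda$,
\begin{align*}
\mu+\ip{\lambda}{w'}&\ge\mu+\ip{\lambda}{w}-\ip{\lambda}{p}-r\\
&\ge\sigma\pi(\lambda)-\ip{\bar\lambda}{p}-r+\frac{\sigma}{2\kappa}\|\lambda-\bar\lambda\|_*^2-\|\lambda-\bar\lambda\|_*\|p\|\\
&\ge\sigma\pi(\lambda)+\eta\ \ge\ (\sigma+\eta)\pi(\lambda).\qedhere
\end{align*}
\end{proof}

Our merit function, which the method increases, is
\[
\sigma(x)=U_0\big(F(x^0)-F(x)\big).
\]
It is positive exactly when $F(x)\prec_C F(x^0)$. Because $\frac12\le\pi\le1$, in that case
\begin{equation}\label{sandwich}
-\vc\big(F(x)-F(x^0)\big)\le\sigma(x)\le-2\vc\big(F(x)-F(x^0)\big)\le2\Delta\le2M.
\end{equation}
Since $\sigma(x^0)=0$, an initialization is needed to make the merit positive.

\medskip
\noindent\textbf{L-CondG algorithm.}
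\begin{description}
\item[Step 0] Choose $x^0\in\Omega$ and put $w^0=0$. For $i=0,1,\dots$, as long as $\rho_i:=U_1(w^i)<4$, compute
\[
\hat\lambda^i=\lambda_1(w^i),\quad \hat s^i=\LMO(JF(x^0)^\top\hat\lambda^i),\quad p^i=JF(x^0)(\hat s^i-x^0),\quad \hat g_i=-\ip{\hat\lambda^i}{p^i}.
\]
If $\hat g_i=0$, \textbf{stop}. Otherwise put $\tau_i=\rho_i\hat g_i/(\kappa\|p^i\|^2)$ and $w^{i+1}=w^i-\tau_ip^i$. When the loop ends, set $d^0=\sum_i\tau_i\hat s^i/\sum_i\tau_i-x^0$.
\item[Step 1] Let $t_0$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
\[
\vc\big(F(x^0+td^0)-F(x^0)\big)\le\tfrac t2\vc\big(JF(x^0)d^0\big).
\]
Set $x^1=x^0+t_0d^0$ and $k=1$.
\item[Step 2] Compute $\lambda^k=\lambda_0(F(x^0)-F(x^k))$ and $s^k=\LMO(JF(x^k)^\top\lambda^k)$. Put $d^k=s^k-x^k$ and $g_k=-\ip{\lambda^k}{JF(x^k)d^k}$. If $g_k=0$, \textbf{stop}.
\item[Step 3] Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
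\begin{equation}\label{armijo}
\sigma(x^k+td^k)\ge\sigma(x^k)+\tfrac12tg_k.
\end{equation}
\item[Step 4] Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 2.
\end{description}

All iterates lie in $\Omega$. Every LMO call produces a gap, namely $\hat g_i=g(x^0,\hat\lambda^i)$ or $g_k=g(x^k,\lambda^k)$. By \eqref{cert}, this gap bounds $|v|$ at the current point. We write $\sigma_k=\sigma(x^k)$.

\begin{remark}
The weights are computed in $\R^m$, without reference to $\Omega$. In case (iii) of Lemma~\ref{lem:pi}, the $i$th component of $\lambda_\mu(w)$ is $m^{1-2(\mu+w_i)/\sigma}$, where $\sigma=U_\mu(w)$ is the unique positive number for which these components sum to one. Each iteration then needs one Jacobian, one LMO call and one scalar equation per trial step.
\end{remark}

\section{Convergence analysis}

\subsection{Analysis of L-CondG algorithm for continuously differentiable objectives}

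We begin with the initialization.

\begin{proposition}\label{prop:init}
\begin{enumerate}
\item[(i)] For $0<\eps\le M$, Step 0 makes at most $5\kappa M^2/\eps^2$ calls with $\hat g_i\ge\eps$.
\item[(ii)] Suppose that the loop in Step 0 ends with $\rho_i\ge4$, and let $\underline g>0$ be the least gap found in it. Then $\vc(JF(x^0)d^0)\le-\underline g/8$, Step 1 is well defined, and $\sigma_1>0$. If $\Gamma<\infty$, then
\begin{equation}\label{sigma1}
\sigma_1\ge\frac{\underline g^2}{256(M+\Gamma)}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We have $1\le\rho_0\le2$. Lemma~\ref{lem:key}(ii), with $p=\tau_ip^i$ and $r=0$, gives
\begin{equation}\label{rho}
\rho_{i+1}\ge\rho_i+\tfrac12\tau_i\hat g_i\ge\rho_i\Big(1+\frac{\hat g_i^2}{2\kappa M^2}\Big).
\end{equation}
Put $z=\eps^2/(2\kappa M^2)\le\frac12$. If $N\ge1$ calls have $\hat g_i\ge\eps$, then $(1+z)^{N-1}<4$. Since $\ln(1+z)\ge0.8z$, we get $N\le1+3.5\kappa M^2/\eps^2\le5\kappa M^2/\eps^2$.

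(ii) Let $w$ and $\rho\ge4$ be the final values of $w^i$ and $\rho_i$. Then $\ip{\lambda}{w}\ge\rho/2-1\ge\rho/4$ for all $\lambda\in\Lambda$. Summing the first inequality in \eqref{rho} gives $\sum_i\tau_i\le2\rho/\underline g$. As $JF(x^0)d^0=-w/\sum_i\tau_i$, it follows that
\[
\gamma:=-\vc(JF(x^0)d^0)\ge\underline g/8.
\]
By sublinearity, $\vc(F(x^0+td^0)-F(x^0))\le-t\gamma+r(t)$. So the test in Step 1 holds whenever $r(t)\le t\gamma/2$, and in particular for all small $t$. By \eqref{sandwich}, $\sigma_1\ge t_0\gamma/2>0$.

If $\Gamma<\infty$, the test holds whenever $t\Gamma\le\gamma$. Since $\gamma\le M$, this gives $t_0\ge\gamma/(M+2\Gamma)$, and \eqref{sigma1} follows.
\end{proof}

If $x^0$ is stationary, part (ii) shows that the method never leaves it. Part (i) then shows that the gaps reach or tend to zero, which certifies stationarity. For all other starting points we have the following result.

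\begin{theorem}\label{thm:main}
Let $F$ be continuously differentiable and let $x^0$ be nonstationary. Then Steps 0 and 1 finish, every line search is finite, and $F(x^k)\prec_C F(x^0)$ for all $k\ge1$. Let $\hat x$ be the last iterate if the method stops, and any accumulation point of $\{x^k\}$ otherwise. Then:
\begin{enumerate}
\item[(i)] $F(\hat x)\prec_C F(x^0)$ and $\hat x$ is properly stationary;
\item[(ii)] if $F$ is $C$-convex on $\Omega$, then $\hat x$ is properly efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{cert}, $\hat g_i\ge|v(x^0)|>0$. Proposition~\ref{prop:init} shows that Steps 0 and 1 finish and that $\sigma_1>0$.

Assume inductively that $\sigma_k\ge\sigma_1$. Apply Lemma~\ref{lem:key}(ii) with
\[
w=F(x^0)-F(x^k),\quad w'=F(x^0)-F(x^k+td^k),\quad p=tJF(x^k)d^k,\quad r=r(t).
\]
It shows that \eqref{armijo} holds whenever
\begin{equation}\label{accept}
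\frac{r(t)}{t}+\frac{\kappa M^2t}{2\sigma_k}\le\frac{g_k}{2}.
\end{equation}
Since $r(t)=o(t)$, the line search is finite when $g_k>0$, and then $\sigma_{k+1}>\sigma_k$. Thus $\sigma_k\ge\sigma_1>0$ for all $k$, which gives $F(x^k)\prec_C F(x^0)$. If the method stops in Step 2, (i) follows from Lemma~\ref{lem:key}(i).

Suppose that it does not stop, and fix $\eps>0$. Choose $\bar t\in\{1,\frac12,\frac14,\dots\}$ with $r(\bar t)/\bar t+\kappa M^2\bar t/(2\sigma_1)\le\eps/2$. If $g_k\ge\eps$, then $\bar t$ satisfies \eqref{accept}, so $\sigma_{k+1}\ge\sigma_k+\bar t\eps/2$. By \eqref{sandwich} this happens only finitely often. Hence $g_k\to0$.

Let $x^{k_j}\to\hat x$. By continuity, $\sigma(\hat x)\ge\sigma_1>0$, so $F(\hat x)\prec_C F(x^0)$. By Lemma~\ref{lem:key}(i),
\[
\lambda^{k_j}\to\hat\lambda:=\lambda_0\big(F(x^0)-F(\hat x)\big)\in\inte C^*.
\]
Therefore $g(\hat x,\hat\lambda)=\lim_jg_{k_j}=0$, which proves (i). Part (ii) follows from \eqref{cvx}.
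\end{proof}

In Example~\ref{ex:weak}, L-CondG therefore reaches or converges to the efficient point $-1$.

\subsection{Analysis of L-CondG algorithm under bounded curvature}

In this subsection $\Gamma<\infty$. For $0<\gamma\le M$, put
\[
S(\gamma)=10\,\Gamma\Delta+5\kappa M^2\ln\frac{512M(M+\Gamma)}{\gamma^2}.
\]

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(i)] If $x^0$ is nonstationary, then $\sum_{k\ge1}v(x^k)^2\le\sum_{k\ge1}g_k^2\le S(|v(x^0)|)$.
\item[(ii)] For every $x^0\in\Omega$ and $0<\eps\le M$, the method finds a gap of at most $\eps$, and hence an $\eps$-solution, within
\[
1+\frac{10\,\Gamma\Delta}{\eps^2}+\frac{5\kappa M^2}{\eps^2}\Big(1+\ln\frac{512M(M+\Gamma)}{\eps^2}\Big)
\]
LMO calls. The number of Jacobian evaluations obeys the same bound.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that Step 2 is reached, and put $A_k=\Gamma+\kappa M^2/\sigma_k$. Condition \eqref{accept} holds for all $t\le\min\{1,g_k/A_k\}$. By \eqref{sandwich}, $A_k\ge M/2\ge g_k/2$. Hence $t_k\ge g_k/(2A_k)$ and
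\begin{equation}\label{gain}
\sigma_{k+1}\ge\sigma_k+\eta_k,\qquad \eta_k:=\frac{g_k^2}{4A_k}\le\frac{\sigma_k}{4}.
\end{equation}
The function $\Psi(\sigma)=\Gamma\sigma+\kappa M^2\ln\sigma$ is increasing and concave, with $\Psi'(\sigma_k)=A_k$. Therefore
\[
\Psi(\sigma_{k+1})-\Psi(\sigma_k)\ge\eta_k\Psi'(\sigma_k+\eta_k)\ge\tfrac45\eta_kA_k=\tfrac15g_k^2.
\]
Summing, and using \eqref{sandwich}, \eqref{sigma1} and $\Delta\le M$, we obtain
\begin{equation}\label{sum}
\sum_{k\ge1}g_k^2\le10\,\Gamma\Delta+5\kappa M^2\ln\frac{2\Delta}{\sigma_1}\le S(\underline g).
\end{equation}
Since $S$ is decreasing and $\underline g\ge|v(x^0)|$, this proves (i).

For (ii), count the calls made before the first gap of at most $\eps$. By Proposition~\ref{prop:init}(i), at most $5\kappa M^2/\eps^2$ of them occur in Step 0. If Step 0 ends without such a gap, then $\underline g>\eps$. By \eqref{sum}, at most $S(\eps)/\eps^2$ of them then occur in Step 2.
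\end{proof}

The term $\Gamma\Delta/\eps^2$ has the form of the scalar bound \cite{LJ}. For a fixed nonstationary start, part (i) gives $\min_{1\le i\le k}|v(x^i)|=O(k^{-1/2})$. This is the rate that \cite{AFP} obtains with exact min--max subproblems. The logarithm in (ii) appears because that bound is uniform in $x^0$.

The iterates stay below $F(x^0)$, but their values need not decrease at every step. Restarting gives a decreasing sequence at the same order of cost.

\begin{corollary}\label{cor:mono}
Let $y^0=x^0$. For $j\ge1$, run L-CondG from $y^{j-1}$ until a gap is at most $2^{-j}$, and call the current point $y^j$. For any continuously differentiable $F$, the sequence is well defined, $F(y^j)\preceq_C F(y^{j-1})$, and every accumulation point is stationary. If $\Gamma<\infty$, an $\eps$-solution appears in this sequence after $O(\eps^{-2}\ln(1/\eps))$ calls in total, with a constant depending only on $\kappa$, $M$ and $\Gamma$.
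\end{corollary}
\begin{proof}
Each run ends, by Proposition~\ref{prop:init} and the proof of Theorem~\ref{thm:main}. We have $|v(y^j)|\le2^{-j}$, and $v$ is continuous. Since $u(y^{j-1})\le M$, Theorem~\ref{thm:upper}(ii) bounds the cost of run $j$ by $O(j4^j)$. Now sum over $j\le\lceil\log_2(1/\eps)\rceil$.
\end{proof}

\begin{theorem}\label{thm:convex}
Let $F$ be $C$-convex on $\Omega$ and let $x^0$ be nonstationary, so that $\Delta>0$. Assume that the method does not stop, and put $A=\Gamma+2\kappa M^2/\Delta$. There is $k_0\le1+16S(|v(x^0)|)/\Delta^2$ such that, for all $k\ge1$,
\[
u(x^{k_0+k})\le\frac{16A}{k},\qquad \min_{1\le i<k_0+2k}|v(x^i)|\le\frac{8A}{k}.
\]
\end{theorem}
\begin{proof}
Let $\sigma^*=\max_\Omega\sigma$ and $\delta_k=\sigma^*-\sigma_k$. By \eqref{sandwich}, $\sigma^*\ge\Delta$. For $y\in\Omega$, \eqref{U} and \eqref{cvx} give
\[
\sigma(y)\le\frac{\ip{\lambda^k}{F(x^0)-F(y)}}{\pi(\lambda^k)}=\sigma_k+\frac{\ip{\lambda^k}{F(x^k)-F(y)}}{\pi(\lambda^k)}\le\sigma_k+2g_k.
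\]
Thus $\delta_k\le2g_k$. Next let $y$ attain the maximum defining $u(x^k)$. For all $\lambda\in\Lambda$,
\[
\ip{\lambda}{F(x^0)-F(y)}\ge\sigma_k\pi(\lambda)+u(x^k)\ge(\sigma_k+u(x^k))\pi(\lambda).
\]
Thus $u(x^k)\le\delta_k$.

As long as $\sigma_k<\Delta/2$, we have $g_k>\Delta/4$. By Theorem~\ref{thm:upper}(i), the first index $k_0\ge1$ with $\sigma_{k_0}\ge\Delta/2$ satisfies the stated bound. For $i\ge k_0$ we have $A_i\le A$, so \eqref{gain} gives
\[
\delta_{i+1}\le\delta_i-\frac{g_i^2}{4A}\le\delta_i-\frac{\delta_i^2}{16A}.
\]
Every $\delta_i$ is positive, because $\sigma_i$ increases strictly. Hence $1/\delta_{i+1}\ge1/\delta_i+1/(16A)$, and $\delta_{k_0+k}\le16A/k$. Finally,
\[
\sum_{i=k_0+k}^{k_0+2k-1}g_i^2\le4A\,\delta_{k_0+k}\le\frac{64A^2}{k},
\]
so one of these $k$ gaps is at most $8A/k$.
\end{proof}

The order $1/k$ cannot be improved by LMO-based methods in high dimension, already for $m=1$ \cite{Jag,Lan}.

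\subsection{Optimality of the complexity bound}

Let $\mathcal P$ be the class of problems \eqref{vop}, together with a starting point, in which $\R^m$ has the Euclidean norm, $M\le3$ and $\Gamma\le4$. The dimensions and the cone are arbitrary. We consider deterministic methods that are given $F$, $C$ and $x^0$ in full and learn about $\Omega$ only through an LMO. The query vectors, the computations between queries and the output are unrestricted.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/36$ and
\[
T=\Big\lfloor\frac1{576\,\eps^2}\Big\rfloor\cdot\Big\lfloor\log_2\frac1{18\,\eps}\Big\rfloor.
\]
For every deterministic method that makes at most $T$ calls, there are a problem in $\mathcal P$ and an exact LMO for it on which the output is not an $\eps$-solution. The map $F$ can be taken quadratic and $C$ a second-order cone, both independent of the method.
\end{theorem}

In the construction, every answer of the oracle carries a new coordinate. The latest of these coordinates always leave room for descent, provided that a certain norm constraint is slack. Dominance forces that constraint to be slack, and its radius needs to double only once in about $\eps^{-2}$ calls.

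\begin{proof}
\emph{The objective.} Put
\[
\alpha=6\eps,\qquad W=\Big\lfloor\frac1{16\alpha^2}\Big\rfloor,\qquad q=\Big\lfloor\log_2\frac1{3\alpha}\Big\rfloor,\qquad N=4T+1.
\]
Then $T=qW$ and $W,q\ge1$. Split $\{1,\dots,T\}$ into consecutive blocks $B_1,\dots,B_q$ of size $W$. Put $R_j=3\alpha2^j$, so that $6\alpha\le R_j\le1$ for $1\le j\le q$. For $x=(a,c,h)\in(\R^N)^3$, let
\[
F(x)=(-\alpha\ip{a}{c},\,h)\in\R^{1+N},\qquad C=\{(y_0,y'):y_0\ge\|y'\|_2\}.
\]
Fix a unit vector $z_0\in\R^N$ and let $x^0=(0,z_0,0)$. Since $F(x^0)=0$,
\begin{equation}\label{dom}
F(x)\preceq_C F(x^0)\iff\|h\|_2\le\alpha\ip{a}{c}.
\end{equation}

\emph{The oracle.} We will extend $z_0$ to an orthonormal family $z_0,\dots,z_T$. Vectors in its span are described by their coordinates $a_i,c_i,h_i$, and $\|\cdot\|_1$ refers to these coordinates. Let $K$ be the set of triples of such vectors that satisfy
\begin{gather*}
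0\le a_i\le1\ \ (0\le i\le T),\qquad 0\le c_0\le1,\qquad h_0=0,\qquad 0\le c_i\le h_i\ \ (1\le i\le T),\\
\|h\|_2\le1,\qquad \|c_{B_j}\|_2\le R_j\ \ (1\le j\le q).
\end{gather*}
This set is compact and convex and contains $0$. Let $K_k$ consist of its elements whose coordinates with index $i\ge k$ vanish. It depends only on $z_0,\dots,z_{k-1}$. Setting those coordinates to zero maps $K$ into $K_k$.

We may assume that the method makes exactly $T$ calls. Put $s^0=x^0$. Given the $k$th query $\xi^k\in(\R^N)^3$, choose a unit vector $z_k$ orthogonal to $z_0,\dots,z_{k-1}$ and to the three components of each of $\xi^1,\dots,\xi^k$. This is possible because $4k<N$. Let $p^k$ minimize $\ip{\xi^k}{\cdot}$ over $K_k$, and put
\[
s^k=p^k+(0,z_k,z_k).
\]
The oracle returns the first of $s^0,\dots,s^k$ at which $\ip{\xi^k}{\cdot}$ is smallest. After the last call, define
\[
P=\conv\{s^0,\dots,s^T\},\qquad Q=\conv(P\cup K).
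\]
The components of $\xi^k$ are orthogonal to $z_l$ for all $l\ge k$. Hence $\ip{\xi^k}{p}\ge\ip{\xi^k}{p^k}=\ip{\xi^k}{s^k}$ for every $p\in K$, and $\ip{\xi^k}{s^l}=\ip{\xi^k}{p^l}$ for every $l\ge k$. So each answer minimizes its query over $Q$ and belongs to $P$. The answers are therefore exact both for $\Omega=P$ and for $\Omega=Q$. A repeated query receives the same answer.

\emph{The constants.} If $b$ is the second component of a point of $K$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{l1}
\sum_{i=0}^{jW}b_i\le1+\sqrt W\sum_{l=1}^jR_l\le1+\frac{R_j}{2\alpha}\qquad(1\le j\le q).
\end{equation}
Consequently, all points of $Q$ have nonnegative coordinates and satisfy
\begin{equation}\label{bounds}
a_i\le1,\qquad \alpha\|c\|_1\le2\alpha+\tfrac12\le1,\qquad \|h\|_2\le\sqrt2.
\end{equation}
Let $x=(a,c,h)\in Q$, and let $d=(a',c',h')$ be a difference of two points of $Q$. Then
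\[
JF(x)d=(-\alpha\ip{a'}{c}-\alpha\ip{a}{c'},\,h'),\qquad F(x+td)-F(x)-tJF(x)d=(-\alpha t^2\ip{a'}{c'},\,0).
\]
By \eqref{bounds}, $\alpha|\ip{a'}{c}|\le1$, $\alpha|\ip{a}{c'}|\le1$, $\alpha|\ip{a'}{c'}|\le2$ and $\|h'\|_2\le2$. Thus $M\le\sqrt8<3$ and $\Gamma\le4$, for $Q$ and hence also for $P$.

\emph{The output.} If the output $x$ is not in $P$, take $\Omega=P$; the output is then infeasible. Otherwise take $\Omega=Q$. We may assume that $x=(a,c,h)$ satisfies \eqref{dom}, and we must show that $|v(x)|>\eps$.

Write $x=\sum_{k=0}^T\theta_ks^k$ as a convex combination, and put $\Theta_i=\sum_{k\le i}\theta_k$. Let $b$ be the second component of $\sum_{k\ge1}\theta_kp^k\in K$. By construction,
\[
c_i=b_i+\theta_i,\qquad c_0\le1,\qquad c_i\le h_i\ \ (i\ge1).
\]
Only the points $s^k$ with $k>i$ can contribute to $a_i$. Hence
\begin{equation}\label{lag}
1-a_i\ge\Theta_i,\qquad \sum_i\theta_i(1-a_i)\ge\sum_i\theta_i\Theta_i=\tfrac12\Big(1+\sum_i\theta_i^2\Big)\ge\tfrac12.
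\end{equation}
By \eqref{dom} and \eqref{bounds},
\begin{equation}\label{hsmall}
\|h\|_2\le\alpha\|c\|_1\le1.
\end{equation}
We look for a point $s=(\mathbf 1,c^*,h)$, where $\mathbf 1=\sum_iz_i$ and $0\le c_i^*\le c_i$ for all $i$. By the relations above, $s\in K$ as soon as $\|c^*_{B_l}\|_2\le R_l$ for every $l$. For such a point,
\[
JF(x)(s-x)=(-\alpha\gamma,\,0),\qquad \gamma=\sum_i(1-a_i)c_i-\sum_ia_i(c_i-c_i^*).
\]
Let $i_0$ be the least index with $\Theta_{i_0}\ge\frac14$. We show that $\gamma\ge\frac14$ can be achieved.

\emph{Case 1: $\sum_{i\ge i_0}b_i\ge1$.} Take $c^*=b$, which satisfies the block constraints. By \eqref{lag},
\[
\gamma=\sum_i(1-a_i)b_i+2\sum_i\theta_i(1-a_i)-1\ge\Theta_{i_0}\sum_{i\ge i_0}b_i\ge\tfrac14.
\]

\emph{Case 2: $\sum_{i\ge i_0}b_i<1$.} Let $B_j$ be the block containing $i_0$, with $j=1$ if $i_0=0$. By \eqref{l1}, $\|c\|_1\le3+R_j/(2\alpha)$. Then \eqref{hsmall} gives
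\[
\|h\|_2\le3\alpha+R_j/2\le R_j.
\]
Take $c_i^*=b_i$ for $i<i_0$ and $c_i^*=c_i$ for $i\ge i_0$. For $l<j$ we have $c^*_{B_l}=b_{B_l}$. For $l\ge j$ we have $\|c^*_{B_l}\|_2\le\|h\|_2\le R_j\le R_l$. So the block constraints hold. By \eqref{lag} and the choice of $i_0$,
\[
\gamma\ge\sum_i\theta_i(1-a_i)-\sum_{i<i_0}\theta_i\ge\tfrac12-\tfrac14=\tfrac14.
\]

For the second-order cone, $\vc((-y_0,0))=-y_0/\sqrt2$ when $y_0\ge0$. In both cases we conclude that
\[
v(x)\le\vc\big(JF(x)(s-x)\big)\le-\frac{\alpha}{4\sqrt2}=-\frac{6\eps}{4\sqrt2}<-\eps.\qedhere
\]
\end{proof}

Combining Lemma~\ref{lem:pi}(i), Theorem~\ref{thm:upper}(ii), the inequality $\Delta\le M$ and Theorem~\ref{thm:lower}, we obtain the exact order of the complexity.

\begin{corollary}
As $\eps\downarrow0$, the deterministic LMO complexity of finding an $\eps$-solution on $\mathcal P$ is $\Theta(\eps^{-2}\ln(1/\eps))$. This order is attained by L-CondG and by its monotone version in Corollary~\ref{cor:mono}.
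\end{corollary}

\section{Conclusion}

The convergence theorem for the vector conditional gradient method does not require the min--max subproblem. One linear minimization per iteration suffices under the same hypotheses. From a nonstationary start, it also yields properly stationary accumulation points, which are properly efficient in the cone-convex case. The worst-case cost of reaching an $\eps$-stationary point that dominates the starting point is $\Theta(\eps^{-2}\ln(1/\eps))$ linear minimizations.

The scope of these statements is as follows. Proper stationarity is proved for L-CondG itself, and for the restarted monotone sequence we prove only stationarity. We do not claim convergence of the whole sequence of iterates, which can fail for the classical method even when $m=1$ \cite{BCP}. The lower bound is stated in terms of the affine-invariant constants $M$ and $\Gamma$, concerns deterministic methods, and uses a second-order cone whose dimension grows as $\eps$ decreases. We have not determined whether it extends to randomized methods, or whether the factor $\ln m\cdot\ln(1/\eps)$ is necessary for the nonnegative orthant.

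\end{document}
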